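\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Oracle Complexity of Inexact Proximal Methods\\ under Singular Value Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

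\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of finding an $\eps$-stationary point of $f(x)+\phi_0(x)+\phi_1(Dx-b)$. Here $f$ is nonconvex with $L$-Lipschitz gradient, $\phi_0$ is proper, closed and convex, $\phi_1$ is convex and $G$-Lipschitz, the initial optimality gap is at most $\Delta$, and the singular values of $D$ are bounded by a given sequence $s_1\ge s_2\ge\cdots$. We count evaluations of $f$ and products with $D$ or $D^*$, and treat all other work as free. For every such sequence, once $L\Delta/\eps^2$ exceeds a universal constant, the cost is within universal factors of
\[
  \min_{k\ge0}\Big\{k+\frac{L\Delta}{\eps^2}\Big(1+\frac{Gs_{k+1}}{\eps}\Big)\Big\}.
\]
The lower bound applies to randomized methods that see all derivatives of $f$. It is attained by a deterministic inexact proximal gradient method that recycles a subspace and does not know the singular values. In particular, the $O(\eps^{-2})$ complexity available with an exact proximity operator is preserved if and only if $s_k=O(k^{-1/2})$.
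\end{abstract}

\section{Introduction}
We are interested in the cost of solving the structured problem
\begin{equation}\label{eq:prob}
  \min_{x\in X}\;\{F(x)\coloneqq f(x)+\phi(x)\},
  \qquad \phi(x)\coloneqq\phi_0(x)+\phi_1(Dx-b),
\end{equation}
where $X$ and $Y$ are real Hilbert spaces, $f$ is smooth and nonconvex, $\phi_0$ and $\phi_1$ are convex, and $D:X\to Y$ is bounded and linear. Total-variation regularization and pointwise penalties in optimal control both lead to \eqref{eq:prob}. In the latter case $D$ is often compact, and applying $D$ or $D^*$ may require the solution of a partial differential equation. Even for simple $\phi_0$ and $\phi_1$, the proximity operator of $\phi$ must usually be computed iteratively.

Baraldi, Kouri and Maia \cite{BKM} prove that the proximal trust-region method of \cite{BK} remains globally convergent when this computation is stopped early. For \eqref{eq:prob}, they supply a dual iteration that accesses $D$ through products \cite[Section~4.1]{BKM}. Their analysis does not bound the total number of products, and their total-variation experiment reports hundreds to thousands of inner iterations per outer iteration. We ask how much of this overhead can be removed by a better inner solver, a better outer method, or the reuse of information between proximal evaluations.

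We answer this question up to universal constants when $\phi_1$ is Lipschitz continuous and only evaluations of $f$ and products with $D$ or $D^*$ are counted. The answer is a formula in the bounds $s_k$ on the singular values of $D$. For example, if $s_k=k^{-\alpha}$ with $\alpha\ge0$ and the other parameters are fixed, then the worst-case cost of reducing the proximal gradient below $\eps$ is of order
\begin{equation}\label{eq:intro}
  \eps^{-\max\{2,\;3/(1+\alpha)\}}\qquad\text{as }\eps\to0.
\end{equation}
For a general sequence, inexactness costs only a constant factor exactly when $s_k=O(k^{-1/2})$, the condition that defines the weak Hilbert--Schmidt class.

Earlier complexity results for nonconvex problems like \eqref{eq:prob} describe $D$ by its norm or its condition number. Smoothing methods need $O(\eps^{-3})$ operations, up to logarithms \cite{BW,DP}. Liu, Lin and Xu \cite{LLX} prove lower bounds proportional to a condition number times $\eps^{-2}$ for linear-span methods on affinely constrained problems. The closest lower bounds concern nonconvex--concave minimax problems, with stationarity measured through the Moreau envelope. In that setting, Wu, Gu and Yang \cite{WGY} prove an $\Omega(\eps^{-3})$ bound for zero-respecting methods, and Pan, Zheng and Li \cite{PZL} prove matching bounds of this order for deterministic first-order methods, using a chain with bilinear links. The exponent at $\alpha=0$ in \eqref{eq:intro} should be credited to these works. Their bounds do not account for singular value decay and do not cover arbitrary randomized methods.

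Spectral decay has been exploited for individual convex problems \cite{KOS,LZXYF}. In particular, Karmarkar, O'Carroll and Sidford \cite{KOS} solve composite matrix games with a number of products controlled by a Schatten norm. Their ``smooth-until-proven-guilty'' method takes long mirror-prox steps and stores a low-rank piece of the matrix whenever a step fails. Our inner solver is built on their idea. We use an update that is controlled by the number of large singular values, we select the step size adaptively, and we retain the stored subspace between calls, as in Krylov recycling \cite{Parks}.

The main difficulty lies in the lower bound. Decay limits the hard part of $D$ to a rank comparable to the number of products. The usual device of hiding a chain by a random rotation into a much larger space \cite{CDHS} does not hide such an operator, because a product with a random vector already lands in its range. We separate the argument into two parts. The first converts a bounded list of proximal evaluations into a smooth function that forces a method to perform them in order. The second shows that, for one rectangular Gaussian matrix, each evaluation in a long list stays expensive despite everything learned from the earlier ones. This part starts from the Gaussian conditioning argument of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}, who treat a single linear algebra problem; see also \cite{DEM}.

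We proceed as follows. Section~\ref{sec:prelim} fixes the problem class and the oracle model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} presents a method that attains it. Section~\ref{sec:examples} combines the two bounds and discusses examples.

\section{Preliminaries}\label{sec:prelim}
We write $\Pi_V$ for the orthogonal projection onto a closed subspace $V$. The singular values of $D$ are
\[
  s_k(D)\coloneqq\sup_{\dim V=k}\;\min_{v\in V,\,\|v\|=1}\|Dv\|,
\]
with $s_k(D)=0$ if $k>\dim X$. This definition does not require $D$ to be compact. Throughout, $L,G,\Delta,\eps>0$, and $s=(s_k)_{k\ge1}$ is a nonincreasing sequence of nonnegative real numbers.

\begin{assumption}[Problem data]\label{as:data}\leavevmode
\begin{enumerate}
\item The function $f:X\to\R$ is differentiable and $\nabla f$ is $L$-Lipschitz.
\item The function $\phi_0:X\to(-\infty,+\infty]$ is proper, closed and convex, and $\phi_1:Y\to\R$ is convex and $G$-Lipschitz.
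\item The initial point $x_0\in\dom\phi_0$ satisfies $F(x_0)-\inf F\le\Delta$.
\item The operator $D$ satisfies $s_k(D)\le s_k$ for all $k\ge1$.
\end{enumerate}
\end{assumption}

Our bounds are stated in terms of
\begin{equation}\label{eq:N}
  T_\eps\coloneqq\frac{L\Delta}{\eps^2}
  \qquad\text{and}\qquad
  N_\eps\coloneqq\min_{k=0,1,2,\ldots}\Big\{k+T_\eps\Big(1+\frac{Gs_{k+1}}{\eps}\Big)\Big\}.
\end{equation}
In \eqref{eq:N}, $k$ directions are paid for once, and the rest of $D$ is paid for at each of $T_\eps$ outer iterations. A constant is \emph{universal} if it depends on no parameter and no dimension.

\subsection{Inexact Proximity Operator}
For $z\in X$ and $r>0$, let $\Phi(x)\coloneqq\phi(x)+\|x-z\|^2/(2r)$, and let $p=\Prox_{r\phi}(z)$ be its minimizer. Strong convexity gives
\begin{equation}\label{eq:growth}
  \Phi(x)-\Phi(p)\ge\frac{1}{2r}\|x-p\|^2\quad\forall\,x\in X.
\end{equation}
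In the terminology of \cite{BKM,SV}, $u$ is a \emph{Type-1 approximation} of $p$ with precision $e\ge0$ if $\Phi(u)-\Phi(p)\le e^2/(2r)$. By \eqref{eq:growth}, such a point satisfies $\|u-p\|\le e$.

We use the stationarity metric of \cite{BKM} with step length $1/L$,
\[
  \psi(x)\coloneqq L\|x^+-x\|,\qquad x^+\coloneqq\Prox_{\phi/L}(x-\nabla f(x)/L),
\]
and call $x$ \emph{$\eps$-stationary} if $\psi(x)\le\eps$. Since $L(x-x^+)-\nabla f(x)\in\partial\phi(x^+)$, we have
\begin{equation}\label{eq:near}
  \operatorname{dist}\big(0,\nabla f(x^+)+\partial\phi(x^+)\big)\le2\psi(x).
\end{equation}

\subsection{Oracle Model}
An algorithm is given $X$, $Y$, $\phi_0$, $\phi_1$, $b$, $x_0$ and the parameters $L,G,\Delta,\eps,s$. It learns about $f$ and $D$ through two kinds of calls. An \emph{evaluation} at $x\in X$ returns $f(x)$ and all derivatives of $f$ that exist at $x$. A \emph{product} returns $Dv$ for a chosen $v\in X$, or $D^*y$ for a chosen $y\in Y$. The calls and the output are arbitrary measurable functions of the earlier answers and of a random seed.

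Arithmetic, storage and all operations with $\phi_0$ and $\phi_1$ are free. The model contains the trust-region method of \cite{BKM} with exact or quasi-Newton Hessians, combined with any inner solver that accesses $D$ through products.

\section{A Lower Complexity Bound}\label{sec:lower}
This section is devoted to the following result. It shows that when $N_\eps$ is much larger than $T_\eps$, the products cannot be traded for evaluations of $f$ unless the number of evaluations is exponential.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Suppose that $T_\eps\ge C$ and $N_\eps\ge CT_\eps$. For every randomized algorithm that makes at most $cN_\eps$ products and at most $2^{cN_\eps}$ evaluations, there is an instance satisfying Assumption~\ref{as:data} on which, with probability at least $3/4$, the output is not $\eps$-stationary. The instance is finite dimensional, with $f\in C^\infty$, $\phi_0=0$, $b=0$ and $\phi_1=G\|\cdot\|$.
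\end{theorem}

We work at a fixed scale until the end of the section, and we set $A\coloneqq4000$.

\subsection{A Chain of Proximal Evaluations}\label{ss:chain}
Let $\phi:\R^n\to[0,\infty)$ be convex with $\phi(0)=0$. Consider vectors $a_1,\ldots,a_T$ and $b_1,\ldots,b_T$ in $\R^n$ such that
\begin{equation}\label{eq:list}
  \|a_k\|\le A\qquad\text{and}\qquad\|b_k-\Prox_\phi(a_k)\|\le\tfrac18,\qquad k=1,\ldots,T.
\end{equation}
We construct a smooth function with $T$ stages. In stage $k$, it pulls a variable $z\in\R^n$ toward $a_k$, so that the sum with $\phi$ pulls $z$ toward $\Prox_\phi(a_k)$. Once $z$ is close to $b_k$, the gradient discloses a direction that leads to stage $k+1$.

Fix the following $C^\infty$ functions, independently of all parameters.
\begin{itemize}
\item The function $\vartheta:\R\to[0,\pi/2]$ equals $0$ for $|t|\le2$ and $\pi/2$ for $|t|\ge3$.
\item The function $\chi:\R\to\R$ is nondecreasing and vanishes on $[-1,1]$. It satisfies $\chi'(t)\ge1$ for $2\le|t|\le3$ and $\chi'(t)=0$ for $|t|\ge4$.
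\item The function $\Gamma_0:[0,\infty)\to[0,1]$ equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$.
\item The function $\ell_0:[0,\infty)\to\R$ satisfies $\ell_0(0)=\ell_0'(0)=0$ and $0\le\ell_0''\le1$, with $\ell_0''=1$ on $[0,A+1]$ and $\ell_0''=0$ on $[A+2,\infty)$.
\end{itemize}
Put $\Gamma(z)\coloneqq\Gamma_0(\|z\|)$ and $\ell(z)\coloneqq\ell_0(\|z\|)$. Both are smooth with universally bounded gradients and Hessians. Moreover, $\ell$ is convex, nonnegative and equal to $\frac12\|z\|^2$ for $\|z\|\le A+1$. Fix $\gamma\in(0,\frac14]$ such that $2\gamma\sup|\Gamma_0'|\le\frac1{32}$.

The current stage is recorded by a vector $w\in\R^T$ through the weights
\[
  \theta_1(w)\coloneqq\prod_{i=1}^T\cos^2\vartheta(w_i),\qquad
  \theta_k(w)\coloneqq\sin^2\vartheta(w_{k-1})\prod_{i=k}^T\cos^2\vartheta(w_i),\quad 2\le k\le T+1.
\]
These weights locate the last large coordinate of $w$ in a smooth way. A different device with the same purpose appears in \cite{ACDFSW}. We prove the next lemma in Appendix~\ref{app:weights}.

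\begin{lemma}\label{lem:weights}
The weights are nonnegative and sum to one. For all $w\in\R^T$ and all unit vectors $v\in\R^T$, the sums $\sum_k|\partial_v\theta_k(w)|$ and $\sum_k|\partial_v^2\theta_k(w)|$ are bounded by a universal constant.
\end{lemma}

Define $H\coloneqq\sum_{k=1}^{T+1}\theta_kh_k$, where
\[
  h_k(w,z)\coloneqq\ell(z-a_k)-\gamma\,\Gamma(z-b_k)\arctan w_k\quad(k\le T),
  \qquad h_{T+1}(w,z)\coloneqq\ell(z).
\]
Since $\|a_k\|\le A$, the functions $h_k-\ell$ and their first two derivatives are universally bounded. Writing $H=\ell+\sum_k\theta_k(h_k-\ell)$ and applying Lemma~\ref{lem:weights}, we obtain a universal $C_0$ with $\|\nabla H\|\le C_0$ and $\|\nabla^2H\|\le C_0$. In addition, $H\ge-1$ and $H(0,0)\le A^2/2$. Hence the function
\[
  \tilde f(w,z)\coloneqq H(w,z)-(C_0+1)\sum_{i=1}^T\chi(w_i)
\]
satisfies, for a universal $C_1\ge1$,
\begin{equation}\label{eq:tilde}
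  \|\nabla^2\tilde f\|\le C_1,\qquad
  \|\nabla_w\tilde f\|\le C_1\sqrt T,\qquad
  \tilde f(0,0)-\inf\tilde f\le C_1T.
\end{equation}
The following lemma rules out approximate stationarity before the last stage is complete.

\begin{lemma}\label{lem:slope}
Suppose \eqref{eq:list} holds, and let $|w_T|\le2$ and $\xi\in\partial\phi(z)$. Then either $\|\nabla_z\tilde f(w,z)+\xi\|\ge\frac1{32}$, or there is an index $i$ with $|w_i|\le3$ and $\partial_{w_i}\tilde f(w,z)\le-\gamma/5$.
\end{lemma}
\begin{proof}
If $2\le|w_i|\le3$ for some $i$, then $\partial_{w_i}\tilde f\le C_0-(C_0+1)=-1$. Otherwise, let $k-1$ be the last index with $|w_{k-1}|>3$, and take $k=1$ if there is none. Then $k\le T$, $|w_k|<2$ and $H=h_k$ near $(w,z)$. Put $p_k\coloneqq\Prox_\phi(a_k)$.

\smallskip\noindent
\textbf{Case $\|z-p_k\|\le\frac18$:} Here $\|z-b_k\|\le\frac14$, so $\Gamma(z-b_k)=1$. Since $\chi'\ge0$, we get $\partial_{w_k}\tilde f\le-\gamma/(1+w_k^2)\le-\gamma/5$.

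\smallskip\noindent
\textbf{Case $\|z-p_k\|>\frac18$:} Comparing $p_k$ with $0$ in the proximal problem shows that $\|p_k-a_k\|\le\|a_k\|\le A$. Thus the convex function $\Omega\coloneqq\ell(\cdot-a_k)+\phi$ agrees with $\frac12\|\cdot-a_k\|^2+\phi$ on the unit ball around $p_k$. By \eqref{eq:growth}, $\Omega\ge\Omega(p_k)+\frac1{128}$ on the sphere of radius $\frac18$ around $p_k$. Convexity then gives $\Omega(z)-\Omega(p_k)\ge\frac1{16}\|z-p_k\|$, and therefore $\|\nabla\ell(z-a_k)+\xi\|\ge\frac1{16}$. The other term in $\nabla_zh_k$ has norm at most $\frac1{32}$ by the choice of $\gamma$.
\end{proof}

We hide the coordinates $w$ using the soft projection of \cite{CDHS}. Let $U\in\R^{d\times T}$ have orthonormal columns $u_1,\ldots,u_T$, and set $\mu\coloneqq\gamma/200$ and $R\coloneqq(C_1+1)\sqrt T/\mu$. On $X=\R^d\times\R^n$, define
\begin{equation}\label{eq:f}
  f(x,z)\coloneqq\tilde f(U^\top\rho(x),z)+\frac\mu2\|x\|^2,
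  \qquad\rho(x)\coloneqq\frac{x}{\sqrt{1+\|x\|^2/R^2}}.
\end{equation}

\begin{proposition}\label{prop:chain}
There are universal constants $L_0\ge1$ and $\eps_0\in(0,1)$ such that, under \eqref{eq:list}, the function $F(x,z)=f(x,z)+\phi(z)$ has the following properties.
\begin{enumerate}
\item The gradient of $f$ is $L_0$-Lipschitz, and $F(0,0)-\inf F\le C_1T$.
\item If $|\inp{u_T}{\rho(x)}|<1$, then $\psi(x,z)>\eps_0$, where $\psi$ is defined with $L=L_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
With $\omega\coloneqq(1+\|x\|^2/R^2)^{-1/2}$, we have $\rho'=\omega(I-\rho\rho^\top/R^2)$. Moreover, $\|\rho\|\le R$, $\|\rho'\|\le1$ and $\|\rho''\|\le6/R$. The chain rule and \eqref{eq:tilde} give $\|\nabla^2f\|\le C_1+6C_1\sqrt T/R+\mu\le C_1+1\eqqcolon L_0$. The gap bound follows from \eqref{eq:tilde} and $\phi\ge\phi(0)$.

For the second claim, put $w=U^\top\rho(x)$. We first show that
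\begin{equation}\label{eq:slope}
  |w_T|\le2\quad\implies\quad\|\nabla f(x,z)+(0,\xi)\|\ge\gamma/10\quad\forall\,\xi\in\partial\phi(z).
\end{equation}
If $\|x\|\ge R$, then $\|\nabla_xf\|\ge\mu R-C_1\sqrt T\ge1$. If the first alternative of Lemma~\ref{lem:slope} holds, then \eqref{eq:slope} follows from $\gamma/10\le1/32$. In the remaining case, $\omega\ge1/\sqrt2$, and the index $i$ from Lemma~\ref{lem:slope} satisfies
\begin{align*}
  \inp{u_i}{\nabla_xf}
  &=\omega\,\partial_{w_i}\tilde f-\frac{\omega w_i}{R^2}\inp{\rho(x)}{U\nabla_w\tilde f}+\frac{\mu w_i}{\omega}\\
  &\le-\frac{\gamma}{5\sqrt2}+3\mu+3\sqrt2\,\mu\le-\frac{\gamma}{10}.
\end{align*}
This proves \eqref{eq:slope}. Now set $\eps_0\coloneqq\gamma/30$ and suppose that $\psi(x,z)\le\eps_0$. By \eqref{eq:near} and \eqref{eq:slope}, the proximal gradient point $(x^+,z^+)$ satisfies $|\inp{u_T}{\rho(x^+)}|>2$. Since $\|x^+-x\|\le\eps_0/L_0<1$ and $\rho$ is nonexpansive, $|\inp{u_T}{\rho(x)}|>1$.
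\end{proof}

Finally, for $k\le T$, let $f_k$ be the function obtained from \eqref{eq:f} by replacing $u_k,\ldots,u_T$ with zero. It depends only on $u_1,\ldots,u_{k-1}$, $a_1,\ldots,a_k$ and $b_1,\ldots,b_{k-1}$. Because $\vartheta$ and $\chi$ vanish on $[-1,1]$, we have $f=f_k$ on the open set
\begin{equation}\label{eq:O}
  O_k\coloneqq\big\{(x,z)\,\big\vert\,\|z-b_k\|>\tfrac12\ \text{ and }\ |\inp{u_i}{\rho(x)}|<1\ \ \forall\,i\ge k\big\}.
\end{equation}
In particular, evaluations of $f$ and $f_k$ at a point of $O_k$ return the same answer.

\subsection{Adaptive Products with a Gaussian Matrix}\label{ss:gauss}
For integers $T,q\ge1$, set
\begin{equation}\label{eq:dims}
  j\coloneqq10^5\,T,\qquad m\coloneqq256\,q,\qquad n\coloneqq jm.
\end{equation}
Let $Z\in\R^{(n-j)\times n}$ have independent standard normal entries, and let $P$ be the orthogonal projection onto $\ker Z$, which has dimension $j$ almost surely. A fixed unit vector $v$ satisfies $\E\|Pv\|^2=1/m$. We show that new directions chosen adaptively do little better.

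An \emph{exploration} of $Z$ is a sequence of at most $n/2$ steps, driven by a seed that is independent of $Z$. After $t$ steps, it has produced orthonormal vectors $v_1,\ldots,v_t\in\R^n$ and $y_1,\ldots,y_t\in\R^{n-j}$, with spans $\cV_t$ and $\cY_t$, and it has observed $Zv_i$ and $Z^\top y_i$ for $i\le t$. Let $\cF_t$ be the $\sigma$-algebra generated by the seed and these observations. Based on $\cF_{t-1}$, step $t$ takes one of two forms.
\begin{itemize}
\item A \emph{right step} chooses a unit vector $v_t\perp\cV_{t-1}$ and observes $Zv_t$. It then lets $y_t$ be the normalized component of $Zv_t$ orthogonal to $\cY_{t-1}$, and observes $Z^\top y_t$.
\item A \emph{left step} chooses a unit vector $y_t\perp\cY_{t-1}$ and observes $Z^\top y_t$. It then lets $v_t$ be the normalized component of $Z^\top y_t$ orthogonal to $\cV_{t-1}$, and observes $Zv_t$.
\end{itemize}
The proof below shows that these components are nonzero almost surely. Any product $Zv$ can be obtained from one right step, by choosing $v_t$ so that $v\in\cV_t$. Likewise, any product $Z^\top y$ can be obtained from one left step.

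\begin{lemma}\label{lem:gauss}
Every exploration has the following properties.
\begin{enumerate}
\item For every deterministic set $I$ of steps,
\[
  \Prob\Big(\sum_{t\in I}\|Pv_t\|^2>\frac{4|I|}{m}\Big)\le\frac2j.
\]
\item If $v\perp\cV_t$ is an $\cF_t$-measurable unit vector, then $\Prob(\|Pv\|^2>\frac1{16}\,|\,\cF_t)\le2^{-jq}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_t:\cV_t^\perp\to\cY_t^\perp$ be the restriction of $\Pi_{\cY_t^\perp}Z$. Conditionally on $\cF_t$, it is a standard Gaussian matrix in any $\cF_t$-measurable orthonormal bases. Indeed, suppose this holds for $t-1$. The new information in the first half of a right step is the column $Z_{t-1}v_t$, which is almost surely nonzero and is independent of the other columns. The new information in the second half is one row of the matrix formed by those other columns, in a direction that is already determined. The remaining block is $Z_t$, and it is still standard Gaussian by rotational invariance. Left steps are symmetric.

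We next show by induction that
\begin{equation}\label{eq:kernel}
  Z_t\Pi_{\cV_t^\perp}z=0\quad\forall\,z\in\ker Z.
\end{equation}
For $z\in\ker Z$, this identity is equivalent to $Z\Pi_{\cV_t}z\in\cY_t$, and it is trivial for $t=0$. A right step preserves it because $Zv_t\in\cY_t$. In a left step, $v_t$ is a multiple of $Z_{t-1}^\top y_t$, so \eqref{eq:kernel} for $t-1$ gives $\inp{v_t}{z}=0$. Thus $\Pi_{\cV_t}z=\Pi_{\cV_{t-1}}z$, and the identity is again preserved. We have also shown that $Pv_t=0$ in every left step.

Let $v\perp\cV_t$ be an $\cF_t$-measurable unit vector. By \eqref{eq:kernel},
\[
  \|Pv\|=\max_{z\in\ker Z,\,\|z\|\le1}\inp{v}{\Pi_{\cV_t^\perp}z}\le\|\Pi_{\ker Z_t}v\|.
\]
Given $\cF_t$, the kernel of $Z_t$ is a uniformly distributed $j$-dimensional subspace of $\cV_t^\perp$. Hence $\beta\coloneqq\|\Pi_{\ker Z_t}v\|^2$ has the beta distribution with parameters $j/2$ and $(n-t-j)/2$. Its mean is $j/(n-t)\le2/m$, and its standard deviation is at most $\sqrt{2/j}$ times its mean.

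Each $\|Pv_t\|^2$ is therefore bounded by such a variable $\beta_t$. For a left step, we define $\beta_t$ from an arbitrary $\cF_{t-1}$-measurable unit vector orthogonal to $\cV_{t-1}$. The variables $\beta_t$ need not be independent. Nevertheless, $\sum_{t\in I}\beta_t$ has mean at most $2|I|/m$ and, by the triangle inequality in $L^2$, standard deviation at most $\sqrt{2/j}\cdot2|I|/m$. Chebyshev's inequality proves the first claim.

For the second claim, take $h=jq=n/256$ and note that $j\le n/256$. Then
\[
  \E[\beta^h\,|\,\cF_t]=\prod_{i=0}^{h-1}\frac{j+2i}{n-t+2i}\le\Big(\frac{j+2h}{n/2}\Big)^h\le32^{-h},
\]
and Markov's inequality applies.
\end{proof}

We also need three standard estimates:
\[
  \Prob(\|Z\|>3\sqrt n)\le e^{-n/2},\qquad
  \E\|Z^\dagger\|\le\frac{e\sqrt n}{j},\qquad
  \E\|Z^\dagger\|_F^2=\frac{n-j}{j-1}\le2m.
\]
Here $Z^\dagger$ is the pseudoinverse and $\|\cdot\|_F$ is the Frobenius norm. See \cite[Theorem~II.13]{DS} for the first estimate and \cite[Proposition~10.2]{HMT} for the other two. By Markov's inequality, the matrix $B\coloneqq Z/(3\sqrt n)$ satisfies
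\begin{equation}\label{eq:B}
  \|B\|\le1,\qquad\|B^\dagger\|\le164\,m,\qquad\|B^\dagger\|_F^2\le360\,jm^2
\end{equation}
with probability at least $0.9-e^{-n/2}\ge0.89$.

\subsection{The Hard Instance}
Set $\lambda\coloneqq164\,mA$ and $\phi(z)\coloneqq\lambda\|Bz\|$. If \eqref{eq:B} holds and $\|a\|\le A$, then
\begin{equation}\label{eq:exact}
  \inp{a-Pa}{z-Pa}=\inp{a}{B^\dagger Bz}\le\lambda\|Bz\|=\phi(z)-\phi(Pa)\quad\forall\,z\in\R^n,
\end{equation}
and so $\Prox_\phi(a)=Pa$.

The vectors $a_k$ and $b_k$ must depend on $B$, so revealing them gives away information about $B$. To control this information, we define them through a limited number of products. For an integer $\nu\ge1$, let $W_\nu$ be the polynomial of degree $\nu$ with
\[
  W_\nu(\sin^2t)=\frac{\sin((2\nu+1)t)}{(2\nu+1)\sin t}.
\]
It satisfies $W_\nu(0)=1$ and $|W_\nu(\sigma^2)|\le\min\{1,1/(2\nu\sigma)\}$ for $0<\sigma\le1$. Under \eqref{eq:B}, it follows that
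\begin{equation}\label{eq:trace}
  \tr\big(W_\nu(B^\top B)-P\big)^2\le90\,jm^2/\nu^2.
\end{equation}
Let $g_1,\ldots,g_T\in\R^n$ be centered Gaussian vectors with covariance $I/j$, and let $U$ be uniformly distributed among the $d\times T$ matrices with orthonormal columns. We take these objects and $Z$ to be mutually independent, and we define $f$ by \eqref{eq:f} with
\[
  a_k\coloneqq W_q(B^\top B)g_k,\qquad b_k\coloneqq W_{128m}(B^\top B)g_k.
\]
Note that $p_k\coloneqq Pg_k$ equals $Pa_k$.

\begin{proposition}\label{prop:hard}
For all integers $T,q\ge1$, there is a dimension $d$ with the following property. Consider a randomized algorithm that makes fewer than $Tq$ products with $B$ or $B^\top$ and at most $2^{Tq}$ evaluations of $f$. Then there is a realization of the instance, satisfying \eqref{eq:list} and \eqref{eq:B}, on which the output has $\psi>\eps_0$ with probability at least $3/4$.
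\end{proposition}
\begin{proof}
We count the output as a final evaluation, so there are at most $K\coloneqq2^{Tq}+1$ evaluations. We may assume that the algorithm is defined, and respects its budgets, for arbitrary answers.

\smallskip\noindent
\textbf{A simulated run.} We run the algorithm inside an exploration of $Z$. The seed of the exploration consists of $U$, the vectors $g_k$ and the seed of the algorithm. There are $T$ phases, and phase $k$ has three parts.
\begin{enumerate}
\item Compute $a_k$ in $2q$ steps.
\item Continue the algorithm until it has made $q$ further products, using one step for each. Answer its evaluations with $f_k$ in place of $f$.
\item Compute $b_k$ in $256m$ steps.
\end{enumerate}
Steps left over after the algorithm halts, and all other arbitrary choices, follow a fixed rule that does not use the $g_i$ of later phases. The function $f_k$ is known after the first part, so evaluations use no steps. The total number of steps is at most $257mT\le n/64$. Since the algorithm makes fewer than $Tq$ products, it produces its output during one of the phases.

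We will show that, with probability at least $3/4$, conditions \eqref{eq:list} and \eqref{eq:B} hold and every evaluation in each phase $k$ lies in $O_k$.

\smallskip\noindent
\textbf{Estimates for one phase.} Let $S$ be symmetric with $0\preceq S\preceq I$ and $\tr S\le\tau j$. The variable $\inp{g_k}{Sg_k}$ has mean at most $\tau$ and variance $2\tr(S^2)/j^2\le2\tau/j$. Therefore,
\begin{equation}\label{eq:cheb}
  \Prob\big(\inp{g_k}{Sg_k}>2\tau\big)\le\frac{2}{\tau j}.
\end{equation}
Let $t_0$ be the number of steps before phase $k$, which is deterministic. The vector $g_k$ is independent of $(Z,\cV_{t_0})$, so we may apply \eqref{eq:cheb} conditionally on this pair. For each inequality below, we bound the probability that it fails while \eqref{eq:B} holds.
\begin{itemize}
\item[(a)] $\|a_k\|\le A$. Take $S=W_q(B^\top B)^2$. By \eqref{eq:trace}, $\tr S\le(1+90\cdot256^2)j\le6\cdot10^6j$. The failure probability is at most $1/j$.
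\item[(b)] $\|b_k-p_k\|\le\frac18$. Take $S=(W_{128m}(B^\top B)-P)^2$. By \eqref{eq:trace}, $\tr S\le j/128$. The failure probability is at most $256/j$.
\item[(c)] $\|p_k\|^2\ge\frac34$. This variable has mean $1$ and variance $2/j$. The failure probability is at most $32/j$.
\item[(d)] $\|\Pi_{\cV_{t_0}}p_k\|^2\le\frac18$. Take $S=P\Pi_{\cV_{t_0}}P$. By Lemma~\ref{lem:gauss}, we have $\tr S=\sum_{t\le t_0}\|Pv_t\|^2\le4t_0/m\le j/16$, except with probability $2/j$. The failure probability is at most $34/j$.
\item[(e)] $\sum_{t=t_0+1}^{t_0+3q}\|Pv_t\|^2\le\frac1{16}$. Since $12q/m\le\frac1{16}$, Lemma~\ref{lem:gauss} bounds the failure probability by $2/j$.
\end{itemize}
Summed over all phases, these probabilities are at most $325T/j<0.01$. Conditions (a), (b) and \eqref{eq:exact} imply \eqref{eq:list}.

\smallskip\noindent
\textbf{Evaluations stay away from $b_k$.} Consider an evaluation at $(x,z)$ made in phase $k$ after exactly $t$ steps, so that $t_0\le t\le t_0+3q$. Choose an $\cF_t$-measurable unit vector $v\perp\cV_t$ with $z\in\cV_t+\R v$. The event that the $i$-th evaluation occurs after exactly $t$ steps belongs to $\cF_t$. Hence the second part of Lemma~\ref{lem:gauss} shows that $\|Pv\|^2\le\frac1{16}$ for all evaluations, except with probability $K2^{-jq}<0.01$.

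Since $p_k\in\ker Z$, we have $|\inp{v'}{p_k}|\le\|Pv'\|\|p_k\|$ for every $v'$. Bounding $\|z-p_k\|$ below by the distance from $p_k$ to $\cV_t+\R v$ and using (c)--(e), we obtain
\begin{align*}
  \|z-p_k\|^2
  &\ge\|p_k\|^2-\|\Pi_{\cV_{t_0}}p_k\|^2-\sum_{i=t_0+1}^{t}\inp{v_i}{p_k}^2-\inp{v}{p_k}^2\\
  &\ge\frac78\|p_k\|^2-\frac18\ge\frac{17}{32}>\Big(\frac58\Big)^2.
\end{align*}
Together with (b), this gives $\|z-b_k\|>\frac12$.

\smallskip\noindent
\textbf{Evaluations miss the later directions.} The simulated run through phase $k$ is determined by $Z$, the vectors $g_i$, the seed of the algorithm and $u_1,\ldots,u_{k-1}$. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $d-T$. Since $\|\rho(x)\|\le R$, the standard bound on spherical caps gives
\[
  \Prob\big(|\inp{u_i}{\rho(x)}|\ge1\big)\le2\exp\big(-(d-T)/(2R^2)\big)
\]
for each evaluation in phase $k$. There are at most $T^2K$ choices of a phase, an evaluation and an index $i$. We fix $d$, depending only on $T$ and $q$, so that the union bound is at most $0.01$.

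\smallskip\noindent
\textbf{Conclusion.} With probability at least $0.89-0.03>3/4$, conditions \eqref{eq:list} and \eqref{eq:B} hold and all evaluations of each phase $k$ lie in $O_k$. On this event, induction over the calls and \eqref{eq:O} show that the simulated run coincides with the true run. The output lies in some $O_k$, so it has $\psi>\eps_0$ by Proposition~\ref{prop:chain}. Fubini's theorem provides the required realization.
\end{proof}

The matrix in Proposition~\ref{prop:hard} has rank $O(Tq)$, the same order as the number of products that it forces. This is what allows us to fit it under an arbitrary sequence $s$ with only a constant loss.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\eta\coloneqq\eps/\eps_0$ and $\zeta\coloneqq\eta L_0/L$. We replace the objective $F$ of Proposition~\ref{prop:hard} by $\eta\zeta F(\cdot/\zeta)$ and start from the origin. The smooth term then has an $L$-Lipschitz gradient, and the stationarity metric becomes $\eta\psi(\cdot/\zeta)$. The nonsmooth term is $G\|D(x,z)\|$, where $D(x,z)\coloneqq(\eta\lambda/G)Bz$. Each call for the scaled instance can be answered by one call of the same kind for the original one. By Proposition~\ref{prop:chain}, \eqref{eq:dims} and \eqref{eq:B}, there are universal positive integers $C_2,C_3,C_4$ such that the initial gap is at most $C_2T\eps^2/L$ and
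\[
  \|D\|\le C_3q\eps/G,\qquad\operatorname{rank}D\le C_4Tq.
\]
Suppose that $T_\eps\ge C_2$, and take $T\coloneqq\lfloor T_\eps/C_2\rfloor$. Then the gap is at most $\Delta$, and $T\le T_\eps\le2C_2T$.

Let $q$ be the smallest nonnegative integer with $Gs_{C_4T(q+1)}<C_3(q+1)\eps$. It exists because $s$ is bounded. Taking $k=C_4T(q+1)-1$ in \eqref{eq:N} gives
\[
  N_\eps\le C_4T(q+1)+2C_2T\big(1+C_3(q+1)\big)\le C_5T(q+1)
\]
for a universal $C_5$. If $N_\eps>C_5T_\eps$, then $q\ge1$ and $Tq\ge N_\eps/(2C_5)$. The minimality of $q$ yields $\|D\|\le C_3q\eps/G\le s_{C_4Tq}$. Together with the rank bound, this shows that $s_k(D)\le s_k$ for all $k$. The result follows from Proposition~\ref{prop:hard} with $c=1/(3C_5)$ and $C=\max\{C_2,C_5+1\}$.
\end{proof}

\section{A Recycling Method for Computing Proximity Operators}\label{sec:upper}
We now construct a method that attains the lower bound. Its main component is an inner solver that returns Type-1 approximations. We bound the cost of this solver over an arbitrary sequence of requests, so the bound does not depend on which outer method issues them.

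\subsection{The Stored Subspace}
The solver maintains a finite-dimensional subspace $V\subseteq X$, together with an orthonormal basis and its image under $D$. Initially $V=\{0\}$, and $V$ is never reset. The operator $D_V\coloneqq D\Pi_V$ and its adjoint are available at no cost. Applying the remainder $E\coloneqq D-D_V$ or its adjoint costs one product.

To \emph{enlarge} $V$ by a nonzero vector $v\perp V$, we normalize $v$ and set
\[
  V\gets V+\operatorname{span}\{v,D^*Dv\}.
\]
This costs at most three products. We call $\|Dv\|$ the \emph{gain} of the enlargement. The vector $D^*Dv$ is included for the sake of the following lemma.

\begin{lemma}\label{lem:gain}
For every $k\ge0$, at most $k$ enlargements have gain greater than $s_{k+1}(D)$.
\end{lemma}
\begin{proof}
If $v'$ is used after $v$, then $v'\perp v$ and $v'\perp D^*Dv$. The vectors used are thus orthonormal and have mutually orthogonal images. On the span of any $k+1$ of them, the minimum of $\|Dv\|$ over unit vectors equals the smallest of their gains. By definition, this minimum is at most $s_{k+1}(D)$.
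\end{proof}

\subsection{Inner Iteration}
Fix $z\in X$ and $r>0$, and let $\Phi$ and $p$ be as in Section~\ref{sec:prelim}. Put $h(x)\coloneqq\phi_0(x)+\|x-z\|^2/(2r)$ and
\[
  \Lambda(x,y)\coloneqq h(x)+\inp{y}{Dx-b}-\phi_1^*(y).
\]
Then $\Phi(x)=\sup_{y\in\dom\phi_1^*}\Lambda(x,y)$, and $\|y\|\le G$ on $\dom\phi_1^*$. We apply an extragradient scheme \cite{Nem} with increasing weights, treating $D_V$ implicitly and $E$ explicitly. As in \cite{KOS}, we act as if $\|E\|\le\sigma$ until a step contradicts this.

Set $\alpha_t\coloneqq(1+t(t+1)/2)/r$ and $\beta\coloneqq3r\sigma^2$. Given centers $(\bar x_{t-1},\bar y_{t-1})$, the trial point $(x_t,y_t)$ is the saddle point of
\begin{equation}\label{eq:saddle}
\begin{aligned}
  &h(x)+\inp{y}{D_Vx-b}-\phi_1^*(y)+\inp{E^*\bar y_{t-1}}{x}+\inp{y}{E\bar x_{t-1}}\\
  &\qquad+\frac{\alpha_{t-1}}{2t}\|x-\bar x_{t-1}\|^2-\frac{\beta}{2t}\|y-\bar y_{t-1}\|^2.
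\end{aligned}
\end{equation}
This point exists and is unique because the optimality system is maximally and strongly monotone. Once $E^*\bar y_{t-1}$ and $E\bar x_{t-1}$ are known, finding it requires no oracle calls. Algorithm~\ref{alg:inner} lists the complete solver.

\begin{algorithm}[htb]
\caption{Recycled Proximity Operator Computation}\label{alg:inner}
\begin{algorithmic}[1]
\Require $z\in X$, $r>0$, initial guess $\hat x\in X$, $\kappa\in(0,1]$, $\delta>0$, and the stored subspace $V$
\For{$N=N_0,\,2N_0,\,4N_0,\ldots$, where $N_0=\lceil2/\kappa\rceil$,}
  \State $\sigma\gets N\delta/(3rG)$, \ $\beta\gets3r\sigma^2$, \ $(\bar x_0,\bar y_0)\gets(\hat x,0)$, \ $t\gets1$
  \While{$t\le N$ and fewer than $N$ enlargements have been made for this $N$}
    \State Compute the saddle point $(x_t,y_t)$ of \eqref{eq:saddle}
    \State $d_x\gets x_t-\bar x_{t-1}$, \ $d_y\gets y_t-\bar y_{t-1}$
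    \If{$\|Ed_x\|>\sigma\|d_x\|$}
      \State Enlarge $V$ by $d_x-\Pi_Vd_x$
    \ElsIf{$\|E^*d_y\|>\sigma\|d_y\|$}
      \State Enlarge $V$ by $E^*d_y$
    \Else
      \State $\bar x_t\gets x_t-(t/\alpha_t)E^*d_y$, \ $\bar y_t\gets y_t+(t/\beta)Ed_x$, \ $t\gets t+1$ \Comment{accept}
    \EndIf
  \EndWhile
  \If{$t>N$}
    \State \Return $u=\frac{2}{N(N+1)}\sum_{i=1}^Ni\,x_i$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The next result shows that the output has a mixed relative and absolute precision. The relative part is of the kind used in \cite[Section~2.2]{BKM} to guarantee descent.

\begin{proposition}\label{prop:type1}
Let Assumption~\ref{as:data} hold. The output $u$ of Algorithm~\ref{alg:inner} is a Type-1 approximation of $p=\Prox_{r\phi}(z)$ with precision $(\kappa^2\|\hat x-p\|^2+\delta^2)^{1/2}$.
\end{proposition}
\begin{proof}
Consider an accepted step $t$ for the final value of $N$, and let $E$ be the remainder at that time. The optimality conditions for \eqref{eq:saddle} read
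\[
  E^*d_y-\frac{\alpha_{t-1}}{t}d_x\in\partial[\Lambda(\cdot,y_t)](x_t),\qquad
  -Ed_x-\frac{\beta}{t}d_y\in\partial[-\Lambda(x_t,\cdot)](y_t).
\]
The function $\Lambda(\cdot,y_t)$ is $(1/r)$-strongly convex, and $\alpha_t=\alpha_{t-1}+t/r$. Completing squares gives
\begin{align*}
  t[\Lambda(x_t,y_t)-\Lambda(p,y_t)]
  &\le\inp{tE^*d_y-\alpha_{t-1}d_x}{x_t-p}-\frac{t}{2r}\|x_t-p\|^2\\
  &=\frac{\alpha_{t-1}}2\|\bar x_{t-1}-p\|^2-\frac{\alpha_t}2\|\bar x_t-p\|^2
    -\frac{\alpha_{t-1}}2\|d_x\|^2+\frac{t^2}{2\alpha_t}\|E^*d_y\|^2.
\end{align*}
Similarly, for every $y\in\dom\phi_1^*$,
\begin{align*}
  t[\Lambda(x_t,y)-\Lambda(x_t,y_t)]
  &\le-\inp{tEd_x+\beta d_y}{y_t-y}\\
  &=\frac\beta2\|\bar y_{t-1}-y\|^2-\frac\beta2\|\bar y_t-y\|^2
    -\frac\beta2\|d_y\|^2+\frac{t^2}{2\beta}\|Ed_x\|^2.
\end{align*}
We have $t^2\le3(1+t(t-1)/2)$, and hence $t^2\sigma^2\le\alpha_{t-1}\beta\le\alpha_t\beta$. Since the step was accepted, the four terms that contain $d_x$ or $d_y$ have a nonpositive sum. The other terms do not involve $E$, so they telescope even though $V$ may change between steps. Using $\Lambda(p,y_t)\le\Phi(p)$ and the convexity of $\Lambda(\cdot,y)$, we find that
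\[
  \frac{N(N+1)}2\,[\Lambda(u,y)-\Phi(p)]\le\frac{\|\hat x-p\|^2}{2r}+\frac{\beta G^2}2
  =\frac1{2r}\Big(\|\hat x-p\|^2+\frac{N^2\delta^2}3\Big).
\]
Taking the supremum over $y$ and using $N\ge2/\kappa$ completes the proof.
\end{proof}

We next bound the total work. The bound holds for all $k$ simultaneously, although the solver has no information about the singular values.

\begin{theorem}[Amortized Cost]\label{thm:amortized}
Let Assumption~\ref{as:data} hold. Suppose that Algorithm~\ref{alg:inner} is called $J$ times with a common stored subspace and with adaptively chosen inputs $(z_i,r_i,\hat x_i,\kappa_i,\delta_i)$. Then every call terminates and, for every $k\ge0$, the total number of products is at most
\[
  42\bigg(k+\sum_{i=1}^J\Big(\frac1{\kappa_i}+\frac{6r_iG\,s_{k+1}(D)}{\delta_i}\Big)\bigg).
\]
\end{theorem}
\begin{proof}
We first check that each enlargement has gain greater than the current $\sigma$. In the first branch, $\|D(d_x-\Pi_Vd_x)\|=\|Ed_x\|>\sigma\|d_x-\Pi_Vd_x\|$. In the second branch, $v=E^*d_y/\|E^*d_y\|$ is orthogonal to $V$, and $\inp{Dv}{d_y}=\|E^*d_y\|>\sigma\|d_y\|$.

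Call one iteration of the \textbf{for} loop a round of size $N$. A round has at most $2N$ passes through the \textbf{while} loop. Each pass uses at most four products with $E$ or $E^*$ and at most three for an enlargement. Thus a round costs at most $14N$ products.

Fix $k$ and put $\nu_i\coloneqq3r_iGs_{k+1}(D)/\delta_i$. A round that does not return makes $N$ enlargements. If it belongs to call $i$ and $N\ge\nu_i$, then $\sigma\ge s_{k+1}(D)$. By Lemma~\ref{lem:gain}, the sizes of all such rounds, over all calls, sum to at most $k$. The rounds of call $i$ with $N<\nu_i$ have total size at most $2\nu_i$, because the sizes double. In particular, every call terminates.

The last round of call $i$ either has size $\lceil2/\kappa_i\rceil\le3/\kappa_i$ or is twice as large as the preceding round. The total size of all rounds is therefore at most $3(k+2\sum_i\nu_i)+\sum_i3/\kappa_i$. Multiplying by $14$ gives the claim.
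\end{proof}

\subsection{Outer Iteration}
The inexact proximal gradient method suffices to match Theorem~\ref{thm:lower}. Set $r=1/L$ and start from $x=x_0$. At each iteration, call Algorithm~\ref{alg:inner} with
\begin{equation}\label{eq:outer}
  z=x-r\nabla f(x),\qquad\hat x=x,\qquad\kappa=\tfrac14,\qquad\delta=\tfrac18r\eps.
\end{equation}
If its output satisfies $\|u-x\|\le r\eps/2$, stop and return $x$. Otherwise, set $x\gets u$ and repeat. This method is deterministic and uses neither $\Delta$ nor $s$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumption~\ref{as:data} hold and suppose that $T_\eps\ge1$. The method \eqref{eq:outer} returns an $\eps$-stationary point after at most $30T_\eps+1$ gradient evaluations and at most $CN_\eps$ products, where $C$ is universal.
\end{theorem}
\begin{proof}
Put $\varrho\coloneqq\|p-x\|=r\psi(x)$. Proposition~\ref{prop:type1} gives $\|u-p\|\le\varrho/4+r\eps/8$. If the method stops, then $\varrho\le r\eps/2+\varrho/4+r\eps/8$, and so $\psi(x)\le5\eps/6$.

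If it does not stop, then $r\eps/2<5\varrho/4+r\eps/8$, and so $\varrho>3r\eps/10$. The Lipschitz continuity of $\nabla f$, Proposition~\ref{prop:type1} and \eqref{eq:growth} then yield
\begin{align*}
  F(u)-F(x)&\le\inp{\nabla f(x)}{u-x}+\frac1{2r}\|u-x\|^2+\phi(u)-\phi(x)\\
  &=\Phi(u)-\Phi(x)\le\frac1{2r}\Big(\frac{\varrho^2}{16}+\frac{r^2\eps^2}{64}-\varrho^2\Big)\le-\frac{\eps^2}{30L}.
\end{align*}
Hence there are at most $30T_\eps+1$ iterations. By Theorem~\ref{thm:amortized}, the number of products is at most $42\big(k+(30T_\eps+1)(4+48Gs_{k+1}/\eps)\big)$ for every $k\ge0$. It remains to choose the $k$ that attains the minimum in \eqref{eq:N}.
\end{proof}

\section{Consequences and Examples}\label{sec:examples}
Let $\mathcal C_\eps$ be the smallest total number of evaluations and products with which some randomized algorithm returns an $\eps$-stationary point, with probability at least $2/3$, on every instance satisfying Assumption~\ref{as:data}.

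\begin{corollary}[Oracle Complexity]\label{cor:main}
There are universal constants $c,C>0$ such that $cN_\eps\le\mathcal C_\eps\le CN_\eps$ for every sequence $s$, provided that $T_\eps\ge C$. The same bounds hold for deterministic algorithms.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $T_\eps\le N_\eps$. If $N_\eps/T_\eps$ is at least the constant in Theorem~\ref{thm:lower}, then that theorem gives the lower bound. Otherwise, $N_\eps$ is comparable to $T_\eps$, and we take $D=0$ and $\phi=0$. By \cite[Theorem~2]{CDHS}, for every randomized algorithm with access to all derivatives, there is a function with $L$-Lipschitz gradient and initial gap at most $\Delta$ on which, with probability at least $1/2$, the first $\Omega(L\Delta/\eps^2)$ queries have gradient norm greater than $\eps$. Counting the output as one more query completes the proof.
\end{proof}

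\subsection{The Weak Hilbert--Schmidt Threshold}
With an exact proximity operator for $\phi$, the proximal gradient method needs $O(T_\eps)$ evaluations, and this order is optimal \cite{CDHS}. The following result identifies when the same order can be reached using products alone.

\begin{corollary}\label{cor:threshold}
Fix $L$, $G$, $\Delta$ and $s$, and let $\eps\to0$.
\begin{enumerate}
\item We have $\mathcal C_\eps=O(\eps^{-2})$ if and only if $\sup_k\sqrt k\,s_k<\infty$.
\item If $s_k=k^{-\alpha}$ with $\alpha\ge0$, then $\mathcal C_\eps=\Theta(\eps^{-\max\{2,\,3/(1+\alpha)\}})$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:main}, $\mathcal C_\eps$ has the order of $\eps^{-2}+\min_{k\ge1}\{k+\eps^{-3}s_k\}$. If $s_k=O(k^{-1/2})$, then the choice $k=\lceil\eps^{-2}\rceil$ gives $O(\eps^{-2})$. Conversely, suppose that the minimum is at most $M\eps^{-2}$ for all small $\eps$. For a large integer $i$, take $\eps=\sqrt{M/i}$. The minimizing $k$ satisfies $k\le i$ and $s_k\le M\eps$, and so $s_i\le M^{3/2}/\sqrt i$.

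For the second claim, put $k_*\coloneqq\eps^{-3/(1+\alpha)}$. We have $\max\{k,\eps^{-3}k^{-\alpha}\}\ge k_*$ for all $k\ge1$, and $k=\lceil k_*\rceil$ makes both terms $O(k_*)$.
\end{proof}

For comparison, discarding $V$ after each call and applying Theorem~\ref{thm:amortized} to each call separately gives only the bound $O(\eps^{-2-1/(1+\alpha)})$. For every $\alpha>0$, this exceeds the true complexity by a power of $1/\eps$.

\subsection{Sparse Control in a Sobolev Space}
Let $\Omega\subset\R^\nu$ be a bounded Lipschitz domain, and let $D$ be the embedding of $X=H^1(\Omega)$ into $Y=L^2(\Omega)$. Each product with $D^*$ is then an elliptic solve. The sparsity penalty $\phi_1=\|\cdot\|_{L^1(\Omega)}$ is Lipschitz continuous on $Y$, and Weyl's law gives $s_k(D)=\Theta(k^{-1/\nu})$. For $f$, $\phi_0$ and $x_0$ as in Assumption~\ref{as:data}, Theorem~\ref{thm:upper} bounds the number of products by $O(\eps^{-2})$ if $\nu\le2$ and by $O(\eps^{-9/4})$ if $\nu=3$.

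The $L^1$ structure of the penalty does not by itself permit better exponents. Let $\mathcal J:\R^{n-j}\to L^2(0,1)$ map the coordinate vectors to distinct Rademacher functions. This is an isometry, and $\|\mathcal Jy\|_{L^1}\ge\frac12\|y\|$ by Khintchine's inequality. The function $2\lambda\|\mathcal JBz\|_{L^1}$ dominates $\lambda\|Bz\|$ and vanishes on $\ker B$, so the conclusion of \eqref{eq:exact} holds for it as well. The rest of the proof is unchanged. Hence Theorem~\ref{thm:lower} also holds, with other constants, for $Y=L^2(0,1)$ and $\phi_1=G\|\cdot\|_{L^1}$.

Two limitations of these results should be kept in mind. First, the lower bound is a worst case over operators with prescribed bounds on their singular values. It does not exclude faster methods that exploit a particular known operator, such as the embedding above or the difference matrix in the total-variation example of \cite{BKM}. Second, the upper bound assumes exact solutions of \eqref{eq:saddle} and does not count the work of finding them. We do not know the optimal cost when the proximity operators of $\phi_0$ and $\phi_1$ are counted as well.

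\appendix
\section{Derivatives of the Stage Weights}\label{app:weights}
We prove Lemma~\ref{lem:weights}. Consider the unit vector
\[
  \Xi(w)\coloneqq\bigotimes_{i=1}^T\big(\cos\vartheta(w_i),\,\sin\vartheta(w_i)\big),
\]
whose coordinates are indexed by the strings in $\{0,1\}^T$. Let $\Pi_1$ project onto the coordinate of the zero string. For $k\ge2$, let $\Pi_k$ project onto the coordinates of the strings whose last $1$ is in position $k-1$. These projections are mutually orthogonal and sum to the identity, and $\theta_k=\|\Pi_k\Xi\|^2$. Thus the weights are nonnegative and sum to one.

Let $\Xi_i$ be obtained from $\Xi$ by replacing its $i$-th factor with $(-\sin\vartheta(w_i),\cos\vartheta(w_i))$. For $i<l$, let $\Xi_{il}$ be obtained by making this replacement in both factors $i$ and $l$. The vectors $\Xi$, $\Xi_i$ and $\Xi_{il}$ are orthonormal. For a unit vector $v$, put $e_i\coloneqq v_i\vartheta'(w_i)$. Then
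\[
  \partial_v\Xi=\sum_ie_i\Xi_i,\qquad
  \partial_v^2\Xi=\sum_iv_i^2\vartheta''(w_i)\Xi_i-\|e\|^2\,\Xi+2\sum_{i<l}e_ie_l\Xi_{il}.
\]
It follows that $\|\partial_v\Xi\|\le\sup|\vartheta'|$ and $\|\partial_v^2\Xi\|\le\sup|\vartheta''|+3\sup|\vartheta'|^2$. Finally, the Cauchy--Schwarz inequality gives
\[
  \sum_k|\partial_v\theta_k|\le2\|\partial_v\Xi\|,\qquad
  \sum_k|\partial_v^2\theta_k|\le2\|\partial_v\Xi\|^2+2\|\partial_v^2\Xi\|,
\]
and both right-hand sides are bounded independently of $T$, $w$ and $v$. \qed

\end{document}
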